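\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ty}{\mathtt{t}}
\newcommand{\cc}{\mathtt{c}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\one}{\mathbf{1}}

\title[Universal Portfolios and Jump Signals]{Do we need to know what others know?\\ Universal portfolios as approximate equilibria under relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

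\begin{abstract}
We study the game of Bank and Sedrakjan in which investors with power utility receive private signals about price jumps and compare their wealth with their peers'. Signals take finitely many values, positions lie in compact intervals, and the population is finite or a mean field with finitely many types. We show that Cover's universal portfolios, which use no knowledge of preferences, drifts, jump laws or peers' signals, form an approximate Nash equilibrium: at horizon $T$, no deviation raises a logarithmic certainty equivalent by more than $O(\log T)$. Up to the same error, this equilibrium holds all investors to their minmax values at once. If all risk aversions exceed one, every long-run equilibrium in belief-free strategies yields these minmax rates. Under a uniqueness and separation condition on the minmax strategies, equilibria with exponentially small error come arbitrarily close to the same rates, although exact signal-driven equilibria pay strictly more to all investors but at most one. In the mean field game, better-informed peers never raise the minmax rate, and for risk aversion above one the loss they cause is convex in their population share and in their signal frequency.
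\end{abstract}

\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91A06, 91A16, 91A26
\item[Keywords] Universal portfolio, jump signals, relative performance, belief-free strategies, minmax value
\end{description}

\tableofcontents

\section{Introduction}

An investor who is judged against her peers has two reasons to be interested in their information. It may change what she should do, and it may change how well she can do. In practice she rarely knows how good their information is. This raises the question of whether there is an equilibrium which she can play without such knowledge, and of what it is worth to her.

Bank and Sedrakjan \cite{BS25} introduced a model in which this can be made precise. Investors receive private, imperfect signals just before prices jump, and each maximizes a power utility of her wealth divided by a power of her peers' geometric average wealth. Assuming that everyone's preferences and signal laws are common knowledge, \cite{BS25} obtains a Nash equilibrium from Schauder's theorem. It is \emph{signal-driven}, meaning that positions depend on the current signal only. The effect of peers' information on welfare is then explored numerically.

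In this paper we find a different, approximate equilibrium of the same game, which needs neither common knowledge nor a fixed point. Each investor spreads her initial capital uniformly over all her signal-driven strategies and never reallocates it. This is a universal portfolio in the sense of Cover. As in \cite{BS25}, signals take finitely many values, positions lie in compact intervals and jumps have all moments. Otherwise, stocks, signals and preferences may differ arbitrarily. We treat finitely many investors, and mean fields with finitely many types. Welfare is measured by the logarithm of the certainty equivalent at horizon $T$, which is typically of order $T$. There are three main results.

First, the universal portfolios form an equilibrium with error $O(\log T)$, in which investor $i$ receives $T\Lambda^i+O(\log T)$ (Theorem~\ref{thm:main}). Here $T\Lambda^i$ is her \emph{minmax value}, the best she can achieve when all her peers use their signals for the sole purpose of harming her. One profile thus inflicts the worst case on all investors at once. For relative risk aversion $\alpha^i>1$ and concern parameter $\theta^i$,
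\begin{equation}\label{eq:intro}
\Lambda^i=\min_q\Big\{G^i(q)-\theta^i\bar G(q)+\frac{H(q)}{\alpha^i-1}\Big\}.
\end{equation}
The minimum runs over alternative laws $q$ of returns and signals, with relative entropy rate $H(q)$. The term $G^i(q)$ is the maximal growth rate of wealth that her signals allow under $q$, and $\bar G(q)$ is its analogue for her peers' average. Their preferences do not appear.

Second, these rates do not depend on our choice of portfolio. Call a strategy \emph{belief-free} if it is a long-run best response to signal-driven peers under each of the alternative laws. Universal portfolios have this property. If all risk aversions exceed one, every long-run equilibrium in belief-free strategies yields the rates $\Lambda^i$ (Theorem~\ref{thm:selection}).

Third, the outcome does not rest on tolerating an error of order $\log T$. Under a uniqueness and separation condition on the minmax strategies, there are equilibria with error $2\varepsilon$ and welfare $T\Lambda^i+\theta^i\log(1/\varepsilon)+O(\log T)$, for large $T$ and for $\varepsilon$ as small as $e^{-cT}$ (Theorem~\ref{thm:exp}). Under the same condition, signal-driven equilibria pay a strictly higher rate to all investors but at most one. An exponentially small departure from optimal behavior can therefore shrink equilibrium certainty equivalents by an exponential factor.

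The reason is that, over a long horizon, expected power utility is decided on a set of atypical paths, and different investors care about different sets. It costs an investor very little to do well on the paths that matter to someone else. A universal portfolio does well on all of them.

For the minmax rates of the mean field game, we prove counterparts of several numerical observations in \cite{BS25} (Theorem~\ref{thm:statics}). Better-informed peers never help, and for $\alpha^i>1$ the loss is convex in their population share and in their signal frequency. The first of these statements can fail in signal-driven equilibria. All equilibria constructed here for general markets are approximate, and we make no claim about uniqueness of exact equilibria.

\bigskip

\textbf{Related literature.} The model of \cite{BS25} joins the jump signals of \cite{BK22} with the portfolio games of \cite{LZ19}. Further equilibria have been constructed for random coefficients \cite{FZ23}, jumps \cite{BH24,JLWZ26} and partial information \cite{SZ26}. In these works the law of the market is known. Model uncertainty is treated in \cite{DLW26}, where investors with exponential utility optimize against worst-case coefficients. The universal profile, by contrast, is an approximate equilibrium in each of the models we consider.

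Universal portfolios go back to Cover \cite{Cov91}. Side information was added in \cite{CO96}, and continuous time was treated in \cite{Jam92,CSW19}. Our pathwise estimate, Lemma~\ref{lem:cover}, adapts the argument of Blum and Kalai \cite{BlK99}. Bell and Cover \cite{BC88} identified growth-optimal portfolios as solutions of zero-sum investment games. Our long-run criterion is that of risk-sensitive investment \cite{BP99}, and \eqref{eq:intro} rests on the classical duality between free energy and entropy; see \cite{DMR96} and, for an exogenous benchmark, \cite{LR26}. Equilibria which remain valid for all values of an unknown parameter appear in repeated games as learning equilibria \cite{BT04} and as belief-free equilibria \cite{HL09}, from where we borrow the term. What is new here, to our knowledge, is that universal portfolios equilibrate a game whose benchmark they generate themselves, that they select the minmax values, and that this outcome is compatible with exponentially small errors.

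\bigskip

Section~\ref{sec:n} proves the three main results for finitely many investors. Section~\ref{sec:mf} carries them over to the mean field game. Section~\ref{sec:cases} draws economic conclusions and solves an example in closed form.

\section{The Multi-Agent Game}\label{sec:n}

Subsection~\ref{sec:model} recalls the game, and Subsection~\ref{sec:minmax} derives the formula for the minmax rate. Subsections~\ref{sec:universal}, \ref{sec:belief} and~\ref{sec:exp} each contain one of the main results.

\subsection{Market, Signals and Preferences}\label{sec:model}

Let $B=(W^0,\dots,W^{n+1})$ be a standard Brownian motion, $n\ge1$. Let $N$ be an independent Poisson random measure on $[0,\infty)\times E$ with intensity $dt\otimes\nu(de)$, where $\nu$ is a finite measure on a Polish space $E$. We use the augmented filtration $(\F_t)$ of $B$ and $N$.

\medskip

\textbf{Market and signals.} Investor $i\in\{1,\dots,n+1\}$ earns interest at rate $r^i$ and trades a stock with
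\[
\frac{dS^i_t}{S^i_{t-}}=\kappa^i\,dt+s^i\cdot dB_t+\int_E\eta^i(e)\,N(dt,de),\qquad s^i\cdot B=\sigma^{0i}W^0+\sigma^iW^i,
\]
where $\eta^i\ge-1$. When $N$ places a mark $e$, she sees the signal $\zeta^i(e)\in\R$ before the price moves. The value $0$ stands for no signal. For each $z\in\mathcal Z^i:=\zeta^i(E)\cup\{0\}$, the fraction of wealth she holds in stock must lie in a nonempty compact interval $\Phi^i(z)$. Put $\Phi^i:=\prod_{z\in\mathcal Z^i}\Phi^i(z)$. The following standing assumption is satisfied in the setting of \cite[Section~2]{BS25}.

\begin{assumption}\label{ass:standing}
For each $i$, the set $\mathcal Z^i$ is finite and $\eta^i\in L^p(\nu)$ for all $p<\infty$. There is $c_0>0$ such that $1+\varphi(\zeta^i)\eta^i\ge c_0$ holds $\nu$-a.e.\ for all $\varphi\in\Phi^i$.
\end{assumption}

\textbf{Strategies.} A strategy is a predictable $\Phi^i$-valued process $\phi$, with $\phi_t(z)$ the position taken at time $t$ if the signal is $z$. Constant strategies $\varphi\in\Phi^i$ are called \emph{signal-driven}. By homogeneity we may take all initial capitals equal to one. Wealth is then given by
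\begin{equation}\label{eq:wealth}
\log X^\phi_T=\int_0^Ta^i(\phi_t)\,dt+\int_0^Tv^i(\phi_t)\cdot dB_t+\int_{[0,T]\times E}\ell^i(\phi_t,e)\,N(dt,de),
\end{equation}
with the coefficients
\begin{gather*}
a^i(\varphi)=r^i+\varphi(0)(\kappa^i-r^i)-\tfrac12\varphi(0)^2|s^i|^2,\qquad v^i(\varphi)=\varphi(0)s^i,\\
\ell^i(\varphi,e)=\log\big(1+\varphi(\zeta^i(e))\eta^i(e)\big).
\end{gather*}
We often identify a strategy with its wealth process. A convex combination of wealth processes is again one, generated by the wealth-weighted average of the positions.

\medskip

\textbf{Preferences.} Investor $i$ has risk aversion $\alpha^i\in(0,\infty)\setminus\{1\}$, concern parameter $\theta^i\in[0,1]$ and benchmark $\bar X=\prod_{j\ne i}(X^j)^{1/n}$. When $i$ is fixed we drop it from the notation, and we write
\[
\beta:=1-\alpha,\qquad\gamma:=-\theta\beta=\theta(\alpha-1).
\]
Maximizing her expected utility $\E[(X_T\bar X_T^{-\theta})^\beta]/\beta$ is the same as maximizing the logarithmic certainty equivalent
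\[
J_T(X,\bar X):=\frac1\beta\log\E\big[X_T^\beta\bar X_T^\gamma\big].
\]
This functional increases in $X_T$ and decreases in $\bar X_T$. Let $J^*_T(\bar X)$ be its supremum over all her strategies.

\begin{definition}
A profile $(X^1,\dots,X^{n+1})$ is an \emph{$\varepsilon$-equilibrium at horizon $T$} if $J_T(X^i,\bar X)\ge J_T^*(\bar X)-\varepsilon$ for every investor $i$. It is a \emph{long-run equilibrium} if this holds with $\varepsilon=o(T)$ as $T\to\infty$.
\end{definition}

For $\varepsilon=0$ this is the open-loop Nash equilibrium of \cite{BS25}. In an $\varepsilon$-equilibrium, nobody would give up more than the fraction $1-e^{-\varepsilon}$ of her capital for the right to deviate.

\subsection{Scenarios and the Minmax Rate}\label{sec:minmax}

Fix $i$ and let $\Psi:=\prod_{j\ne i}\Phi^j$. If the peers follow a predictable $\Psi$-valued process $\psi$, the benchmark $\bar X^\psi$ has the form \eqref{eq:wealth} with coefficients
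\[
(\bar a,\bar v,\bar\ell)(\psi):=\frac1n\sum_{j\ne i}(a^j,v^j,\ell^j)(\psi^j).
\]
For $(\varphi,\psi)\in\Phi^i\times\Psi$, put $(\hat a,\hat v,\hat\ell):=(a^i,v^i,\ell^i)(\varphi)-\theta(\bar a,\bar v,\bar\ell)(\psi)$ and
\begin{gather*}
M(\varphi,\psi):=\hat a+\frac\beta2|\hat v|^2+\frac1\beta\int_E\big(e^{\beta\hat\ell}-1\big)\,d\nu,\\
V(\psi):=\max_{\varphi\in\Phi^i}M(\varphi,\psi),\qquad\Lambda:=\min_{\psi\in\Psi}V(\psi).
\end{gather*}
With $f:=1+\sum_j|\eta^j|$, both $e^{\ell^i}$ and $e^{\bar\ell}$ lie between $c_0$ and a multiple of $f$. Hence $M$ is continuous and may be differentiated under the integral. We call $\Lambda$ the \emph{minmax rate}, and we call $(\varphi,\psi)$ a \emph{minmax pair} if $M(\varphi,\psi)=V(\psi)=\Lambda$. We also fix a Borel selection $\psi\mapsto\varphi_\psi$ of maximizers of $M(\cdot,\psi)$; see \cite[Theorem~18.19]{AB06}.

\medskip

\textbf{Scenarios.} A \emph{scenario} is a pair $q=(b,y)$ of a vector $b$ and a function $y:E\to(0,\infty)$ such that $y$ and $1/y$ lie in $L^p(\nu)$ for all $p<\infty$. It defines a probability $\PP^q$ on each $\F_T$, with density
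\[
D^q_T=\exp\Big(b\cdot B_T-\tfrac12|b|^2T+\int_{[0,T]\times E}\log y\,dN-T\int_E(y-1)\,d\nu\Big).
\]
Under $\PP^q$, the process $B$ has drift $b$ and $N$ has intensity $y\nu$. So a scenario changes the drifts, the jump laws, and the frequency and reliability of all signals. We have $\E^q\log D^q_T=TH(q)$ and, for $\varphi\in\Phi^j$, $\E^q\log X^\varphi_T=Tg^j(\varphi;q)$, where
\[
H(q)=\tfrac12|b|^2+\int_E(y\log y-y+1)\,d\nu,\qquad g^j(\varphi;q)=a^j(\varphi)+v^j(\varphi)\cdot b+\int_E\ell^j(\varphi,\cdot)\,y\,d\nu.
\]
Define $\bar g(\psi;q)$ in the same way from $(\bar a,\bar v,\bar\ell)$. These growth rates are concave in the positions. We denote their maxima by $G^j(q)$ and $\bar G(q)=\frac1n\sum_{j\ne i}G^j(q)$.

By It\^o's formula, the ratio $X^\phi/X^\varphi$ has relative drift $\nabla g^j(\varphi;q)\cdot(\phi_t-\varphi)$ under $\PP^q$. This gives the familiar num\'eraire property: if $\varphi$ maximizes $g^j(\cdot;q)$, then for every strategy $X$ of investor $j$,
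\begin{equation}\label{eq:numeraire}
X/X^\varphi\text{ is a $\PP^q$-supermartingale, and hence }\E^q\log X_T\le TG^j(q).
\end{equation}

Each pair $(\varphi,\psi)$ determines a scenario $q(\varphi,\psi):=(\beta\hat v,e^{\beta\hat\ell})$, for which
\begin{equation}\label{eq:tilt}
(X^\varphi_T)^\beta(\bar X_T^\psi)^\gamma=e^{\beta TM(\varphi,\psi)}D_T^{q(\varphi,\psi)}.
\end{equation}
Its typical paths are those on which the investor's expected utility is decided. We abbreviate $q_\psi:=q(\varphi_\psi,\psi)$.

Error terms will be controlled by
\[
R_T:=2+T+|B_T|+\int_{[0,T]\times E}f\,dN.
\]
Constants $C$ may change from line to line. They depend only on the model and on exponents that have been fixed. We write $x\lesssim x'$ for $x\le(2+T)^Cx'$.

\begin{lemma}\label{lem:mart}
Let $\phi$ and $\psi$ be predictable, with values in $\Phi^i$ and $\Psi$. If $m_-\le M(\phi_t,\psi_t)\le m_+$ for all $t$, with constants $m_\pm$, then
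\[
Tm_-\le J_T(X^\phi,\bar X^\psi)\le Tm_+.
\]
For each $p\in\R$, the same bounds hold for $J_T(R^pX^\phi,\bar X^\psi)$ up to an error $C\log(2+T)$. Moreover, $\E^{q(\varphi,\psi)}[R_T^p]\lesssim1$ uniformly over $(\varphi,\psi)\in\Phi^i\times\Psi$.
\end{lemma}

\begin{proof}
The process $D:=(X^\phi)^\beta(\bar X^\psi)^\gamma\exp(-\beta\int_0^\cdot M(\phi_t,\psi_t)\,dt)$ is the stochastic exponential of
\[
\beta\int\hat v\cdot dB+\int(e^{\beta\hat\ell}-1)\,(dN-d\nu\,dt).
\]
Since $\hat v$ is bounded and $e^{\beta\hat\ell}\le Cf^{|\beta|}\in L^2(\nu)$, Gronwall's lemma shows that $D$ is a square-integrable martingale on $[0,T]$. Thus $\E D_T=1$, which gives the first claim.

Under the measure with density $D_T$, the drift of $B$ is bounded and the intensity of $N$ is at most $Cf^{|\beta|}\nu$. For $A_t:=\int_{[0,t]\times E}f\,dN$, the compensator of $A^k$ therefore grows at a rate of at most $C(1+A_t)^{k-1}$. By induction on $k$, all moments of $A_T$ grow polynomially. Hence $\E[D_TR_T^p]\lesssim1$ for every real $p$. Also $\E[D_TR_T^p]\ge1/\E[D_TR_T^{-p}]$ by Jensen's inequality. The remaining claims follow.
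\end{proof}

In particular, $J_T^*(\bar X^\psi)=TV(\psi)$ for signal-driven $\psi$, as found in \cite{BS25}. A signal-driven profile $\pi$ is an exact equilibrium if and only if each $\pi^i$ maximizes $M^i(\cdot,\pi^{-i})$.

\begin{proposition}\label{prop:dual}
Let $F(q):=G^i(q)-\theta\bar G(q)+H(q)/(\alpha-1)$. Then
\[
\Lambda=\min_qF(q)\quad\text{if }\alpha>1,\qquad\Lambda=\max_qF(q)\quad\text{if }\alpha<1.
\]
There is a minmax pair $(\varphi_*,\psi_*)$ such that, for $q_*:=q(\varphi_*,\psi_*)$,
\begin{equation}\label{eq:kelly}
g^i(\varphi_*;q_*)=G^i(q_*),\qquad\theta\bar g(\psi_*;q_*)=\theta\bar G(q_*),\qquad F(q_*)=\Lambda.
\end{equation}
If $\alpha>1$, every minmax pair satisfies \eqref{eq:kelly}. If $\alpha<1$, the pair can be chosen so that, in addition, $M(\varphi_*,\psi)\ge\Lambda$ for all $\psi\in\Psi$.
\end{proposition}

\begin{proof}
Taking logarithms and $\PP^q$-expectations in \eqref{eq:tilt} gives
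\begin{equation}\label{eq:gibbs}
g^i(\varphi;q)-\theta\bar g(\psi;q)+\frac{H(q)}{\alpha-1}=M(\varphi,\psi)+\frac1{\alpha-1}\,\E^q\log\frac{D_1^q}{D_1^{q(\varphi,\psi)}}.
\end{equation}
The last expectation is nonnegative and vanishes at $q=q(\varphi,\psi)$. Differentiation shows that
\begin{equation}\label{eq:grad}
\nabla_\varphi M(\varphi,\psi)=\nabla g^i(\varphi;q),\qquad\nabla_\psi M(\varphi,\psi)=-\theta\nabla\bar g(\psi;q)\qquad\text{at }q=q(\varphi,\psi).
\end{equation}
Since $g^i(\cdot;q)$ is concave, the first identity in \eqref{eq:kelly} holds at every minmax pair.

Let $\alpha>1$. Given $q$, choose $\psi$ to maximize $\bar g(\cdot;q)$. Then \eqref{eq:gibbs} yields $\Lambda\le V(\psi)\le F(q)$. At a minmax pair, it yields
\[
\Lambda=F(q_*)+\theta\big(\bar G(q_*)-\bar g(\psi_*;q_*)\big)\ge F(q_*).
\]
So equality holds, which proves all claims in this case.

Let $\alpha<1$. The function $M$ is concave in $\varphi$, because $x\mapsto x^\beta/\beta$ is concave and $\varphi(0)^2$ has coefficient $-\alpha|s^i|^2/2$ in $\hat a+\beta|\hat v|^2/2$. It is convex in $\psi$, because $\bar a$ and $\bar\ell$ are concave, $\bar v$ is linear and $\beta>0$. By the minimax theorem, $M$ has a saddle point $(\varphi_*,\psi_*)$. This is a minmax pair, and \eqref{eq:grad} and \eqref{eq:gibbs} give \eqref{eq:kelly}. Given $q$, choose $\varphi$ to maximize $g^i(\cdot;q)$. Then \eqref{eq:gibbs} yields $F(q)\le M(\varphi,\psi_*)\le\Lambda$.
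\end{proof}

From now on, $(\varphi_*,\psi_*)$ and $q_*$ are as in this proposition.

\subsection{The Universal Equilibrium}\label{sec:universal}

Let $d\varphi$ and $d\psi$ denote the uniform probabilities on $\Phi^j$ and $\Psi$. The \emph{universal portfolio} of investor $j$ is
\[
U^j_t:=\int_{\Phi^j}X_t^\varphi\,d\varphi.
\]
By the stochastic Fubini theorem, it is generated by the strategy $\phi_t=\int\varphi X^\varphi_{t-}\,d\varphi/U^j_{t-}$. Given her position limits, she can compute it from the past of her own assets and her own signals. She does not need to know the horizon. For the fixed investor $i$, we write $U:=U^i$ and let $\bar U$ be the benchmark formed by her peers' universal portfolios. Put $d:=\sum_j|\mathcal Z^j|$.

\begin{lemma}\label{lem:cover}
Almost surely,
\begin{equation}\label{eq:cover}
U_T^j\le\max_{\varphi\in\Phi^j}X_T^\varphi\le CR_T^d\,U^j_T,\qquad
\bar U_T\le\max_{\psi\in\Psi}\bar X_T^\psi\le CR_T^d\,\bar U_T.
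\end{equation}
If $\gamma\ge0$, then also
\begin{equation}\label{eq:cover2}
\max_{\psi\in\Psi}(\bar X_T^\psi)^\gamma\le CR_T^d\int_\Psi(\bar X_T^\psi)^\gamma\,d\psi.
\end{equation}
\end{lemma}

\begin{proof}
Fix a path, put $h:=1/R_T\le1/2$, and let $\varphi$ maximize $X_T^\varphi$. Let $\varphi'\in(1-h)\varphi+h\Phi^j$. Since gross returns are positive, $\ell^j(\varphi',\cdot)\ge\ell^j(\varphi,\cdot)+\log(1-h)$. As $a^j$ and $v^j$ are Lipschitz,
\[
\log X_T^{\varphi'}\ge\log X_T^\varphi-Ch(T+|B_T|)-2hN([0,T]\times E)\ge\log X_T^\varphi-C.
\]
The set of such $\varphi'$ has probability at least $h^d$. This proves the bounds on $U^j$, and geometric averaging gives those on $\bar U$. The same argument applied to $\gamma\log\bar X_T^\psi$ gives \eqref{eq:cover2}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:standing}, there is a constant $C$ such that the following holds for every investor $i$ and every $T>0$.
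\begin{enumerate}
\item[(a)] For all strategies of the peers, $J_T^*(\bar X)\ge T\Lambda$. Equality holds when they play $\psi_*$.
\item[(b)] If $X^j_T\ge\varepsilon U_T^j$ for all $j\ne i$ and some $\varepsilon\in(0,1]$, then
\[
J^*_T(\bar X)\le T\Lambda+\theta\log(1/\varepsilon)+C\log(2+T).
\]
\item[(c)] $J_T(U,\bar U)\ge T\Lambda-C\log(2+T)$.
\item[(d)] $J_T(U,\bar X^\psi)\ge J^*_T(\bar X^\psi)-C\log(2+T)$ for all $\psi\in\Psi$.
\end{enumerate}
In particular, $(U^1,\dots,U^{n+1})$ is a $2C\log(2+T)$-equilibrium at every horizon $T$, and each investor's payoff is within $C\log(2+T)$ of her minmax value $T\Lambda^i$.
\end{theorem}

\begin{proof}
(a) If the peers follow the predictable process $\psi$, let $\phi_t:=\varphi_{\psi_t}$. Then $M(\phi_t,\psi_t)\ge\Lambda$, and Lemma~\ref{lem:mart} applies. Against $\psi_*$, the value is $TV(\psi_*)=T\Lambda$.

(b) By \eqref{eq:cover}, $\bar X_T\ge\varepsilon C^{-1}R_T^{-d}\bar X_T^{\psi_*}$. Hence every strategy $\phi$ satisfies
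\[
J_T(X^\phi,\bar X)\le J_T(R^{\theta d}X^\phi,\bar X^{\psi_*})+\theta\log(C/\varepsilon).
\]
Since $M(\phi_t,\psi_*)\le\Lambda$, Lemma~\ref{lem:mart} gives the claim.

(c) Let $\alpha<1$. We have $U_T\ge C^{-1}R_T^{-d}X_T^{\varphi_*}$, and $M(\varphi_*,\psi_t)\ge\Lambda$ whatever the peers' positions $\psi_t$ are. So Lemma~\ref{lem:mart} applies again.

Let $\alpha>1$, so that $\beta<0\le\gamma$. Now $M$ need not have a saddle point, and we use that $U$ competes with all the best responses $\varphi_\psi$ at once. By \eqref{eq:cover}, \eqref{eq:cover2} and \eqref{eq:tilt},
\begin{equation}\label{eq:mixture}
\begin{split}
U_T^\beta\bar U_T^\gamma&\le CR_T^d\int_\Psi U_T^\beta(\bar X_T^\psi)^\gamma\,d\psi
\le CR_T^{\alpha d}\int_\Psi(X_T^{\varphi_\psi})^\beta(\bar X_T^\psi)^\gamma\,d\psi\\
&=CR_T^{\alpha d}\int_\Psi e^{\beta TV(\psi)}D_T^{q_\psi}\,d\psi.
\end{split}
\end{equation}
As $V\ge\Lambda$ and $\E^{q_\psi}[R_T^{\alpha d}]\lesssim1$, we obtain $\E[U_T^\beta\bar U_T^\gamma]\lesssim e^{\beta T\Lambda}$, which is (c).

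(d) Use $U_T\ge C^{-1}R_T^{-d}X_T^{\varphi_\psi}$ and Lemma~\ref{lem:mart}.

The last assertion follows from (c) and from (b) with $\varepsilon=1$.
\end{proof}

Parts (a) and (b) already show how little it takes to reach the minmax rate. Suppose each peer puts one percent of her initial capital into her universal portfolio. Then the best rate available to investor $i$ is $\Lambda^i$, however the peers invest the rest.

\subsection{Uniqueness of Belief-Free Welfare}\label{sec:belief}

Write $J_T^q$ and $J_T^{q,*}$ for $J_T$ and $J_T^*$ with $\E$ replaced by $\E^q$.

\begin{definition}
A strategy $X$ of investor $i$ is \emph{belief-free} if, for every scenario $q$ and every $\psi\in\Psi$,
\[
J_T^q(X,\bar X^\psi)\ge J_T^{q,*}(\bar X^\psi)-o(T)\qquad\text{as }T\to\infty.
\]
\end{definition}

\begin{theorem}\label{thm:selection}
Universal portfolios are belief-free. Suppose that all investors have risk aversion above one. If the peers of investor $i$ use belief-free strategies, then $J_T^*(\bar X)=T\Lambda^i+o(T)$. Consequently, every long-run equilibrium in belief-free strategies gives each investor $i$ the payoff $T\Lambda^i+o(T)$.
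\end{theorem}

\begin{proof}
Under $\PP^q$ we have a model of the same kind, with drifts $\kappa^j+s^j\cdot b$ and intensity $y\nu$. It satisfies Assumption~\ref{ass:standing} and has the same universal portfolios. So the first claim is Theorem~\ref{thm:main}(d).

Next, we show that a belief-free strategy $X$ of any investor $j$ with $\alpha^j>1$ satisfies
\begin{equation}\label{eq:growth}
\E^q\log X_T\ge TG^j(q)-o(T)\qquad\text{for every scenario }q.
\end{equation}
In this step, $\beta$, $\gamma$, $\Psi$ and $J$ refer to investor $j$. Let $q=(b,y)$, let $\varphi$ maximize $g^j(\cdot;q)$, and pick any $\psi\in\Psi$. The scenario $q':=(b-\beta\hat v,\,ye^{-\beta\hat\ell})$ has a density proportional to $D_T^q(X_T^\varphi)^{-\beta}(\bar X_T^\psi)^{-\gamma}$. Therefore
\[
-o(T)\le J_T^{q'}(X,\bar X^\psi)-J_T^{q'}(X^\varphi,\bar X^\psi)=\frac1\beta\log\E^q\big[(X_T/X_T^\varphi)^\beta\big]\le\E^q\log(X_T/X_T^\varphi),
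\]
where the last step uses Jensen's inequality and $\beta<0$. This is \eqref{eq:growth}.

Return to investor $i$. For any strategy $X$ of hers, a change of measure and Jensen's inequality give
\[
J_T(X,\bar X)\le\E^{q_*}\big[\log X_T-\theta\log\bar X_T\big]+\frac{TH(q_*)}{\alpha-1}.
\]
By \eqref{eq:numeraire} and \eqref{eq:growth}, the right-hand side is at most $TF(q_*)+o(T)=T\Lambda+o(T)$, uniformly in $X$. The lower bound is Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Equilibria with Exponentially Small Error}\label{sec:exp}

We now allow strategies to depend on the model and on the horizon, in exchange for a much smaller error. Write $(\varphi_*^i,\psi_*^i)$ for the minmax pair of investor $i$, and $\psi_*^{ij}\in\Phi^j$ for the components of $\psi_*^i$.

\begin{assumption}\label{ass:sep}
Each investor $i$ has $\theta^i>0$ and exactly one minmax pair. Moreover, $\varphi_*^j\ne\psi_*^{ij}$ for all $j\ne i$.
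\end{assumption}

The last condition says that the strategy with which $j$ meets her own worst case differs from the one with which she would harm $i$ most. Remark~\ref{rem:BS} and Proposition~\ref{prop:binary} give examples.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{ass:standing} and~\ref{ass:sep} hold. There are $c,C,T_0>0$ such that, for all $T\ge T_0$ and all $\varepsilon\in[e^{-cT},1/2]$, there is a $2\varepsilon$-equilibrium at horizon $T$ in which every investor $i$ satisfies
\[
\big|J_T(X^i,\bar X)-T\Lambda^i-\theta^i\log(1/\varepsilon)\big|\le C\log(2+T).
\]
On the other hand, in any signal-driven Nash equilibrium $\pi$, all investors but at most one receive a rate $V^i(\pi^{-i})>\Lambda^i$.
\end{theorem}

Each investor will put the fraction $\varepsilon$ into her universal portfolio, and the rest into a near-best response to universal peers. On the paths that matter to investor $i$, the small stakes of her peers outgrow their large ones. Her benchmark is then close to $\varepsilon\bar U$, which justifies her own large stake.

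\begin{proof}
We begin with the last claim. If $V^i(\pi^{-i})=\Lambda^i$, then $(\pi^i,\pi^{-i})$ is the minmax pair of $i$. If this held for two investors $i\ne j$, we would have $\varphi_*^j=\pi^j=\psi_*^{ij}$, contrary to Assumption~\ref{ass:sep}.

\smallskip

\emph{Step 1: the profile.} Let $0<c\le\delta\le1/2$, to be chosen below. For each investor $j$, choose a strategy $Y^j$ whose payoff against her peers' universal portfolios is within $e^{-T}$ of the supremum. Let
\[
\tau^j:=\inf\big\{t:Y^j_t\ge e^{\delta T}X_t^{\varphi_*^j}\big\},
\]
and let $\tilde Y^j$ use the positions of $Y^j$ up to and including time $\tau^j$, and $\varphi_*^j$ afterwards. Set
\[
X^j:=(1-\varepsilon)\tilde Y^j+\varepsilon U^j.
\]

Fix $i$ and drop this index. Unless a time is shown, processes are evaluated at $T$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:Gamma}
\bar X=\varepsilon\bar U\Gamma,\qquad1\le\Gamma\le1+\Delta,\qquad\Delta:=\frac1n\sum_{j\ne i}\frac{\tilde Y^j}{\varepsilon U^j}.
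\end{equation}
In particular, $J_T^*(\bar X)\le J_T^*(\bar U)+\theta\log(1/\varepsilon)$. We will show that, for large $T$,
\begin{equation}\label{eq:goal}
J_T(X,\bar X)\ge J_T^*(\bar U)+\theta\log(1/\varepsilon)+\log(1-\varepsilon)-Ce^{-2cT}.
\end{equation}
Since $-\log(1-\varepsilon)\le\frac32\varepsilon$ and $\varepsilon\ge e^{-cT}$, the profile is then a $2\varepsilon$-equilibrium for large $T$. Its payoffs follow from Theorem~\ref{thm:main}(a),(b). These two statements also show that $\mathcal L:=\exp(\beta J_T^*(\bar U))$ satisfies $e^{\beta T\Lambda}\lesssim\mathcal L$.

\smallskip

\emph{Step 2: two small quantities.} By \eqref{eq:kelly} and \eqref{eq:numeraire}, the process $Y/X^{\varphi_*}$ is a $\PP^{q_*}$-supermartingale. The maximal inequality gives
\begin{equation}\label{eq:tau}
\PP^{q_*}(\tau\le T)\le e^{-\delta T}.
\end{equation}

For $j\ne i$, the ratio $Q^j_t:=X_t^{\varphi_*^j}/X_t^{\psi_*^{ij}}$ is an exponential L\'evy process. Since $\theta>0$, it is a $\PP^{q_*}$-supermartingale by \eqref{eq:kelly} and \eqref{eq:numeraire}. It is not identically one, for otherwise replacing $\psi_*^{ij}$ by $\varphi_*^j$ would give $i$ a second minmax pair. So $\E^{q_*}[(Q_1^j)^{1/2}]<1$. Hence there is $c_1>0$, depending on the model only, such that $\xi^j:=\min(1,Q_T^j)$ satisfies
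\[
\E^{q_*}\xi^j\le\E^{q_*}\big[(Q^j_T)^{1/2}\big]\le e^{-2c_1T}.
\]

A jump at time $\tau^j\le T$ multiplies $Y^j/X^{\varphi_*^j}$ by at most $CR$. Thus $\tilde Y^j\le CRe^{\delta T}X^{\varphi_*^j}$. Applying \eqref{eq:cover} to both $\varphi_*^j$ and $\psi_*^{ij}$, and using $\varepsilon\ge e^{-\delta T}$, we obtain
\[
\frac{\tilde Y^j}{\varepsilon U^j}\le CR^{d+1}e^{2\delta T}\xi^j.
\]
Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:mart} now give, for each $l\ge1$,
\begin{equation}\label{eq:Delta}
\sup_{\psi\in\Psi}\E^{q_\psi}[\Delta^l]\lesssim e^{2l\delta T},\qquad\E^{q_*}[\Delta^l]\lesssim e^{(2l\delta-c_1)T}.
\end{equation}

\smallskip

\emph{Step 3: proof of \eqref{eq:goal} for $\alpha>1$.} We have $X\ge\varepsilon U$ everywhere and $X\ge(1-\varepsilon)Y$ on $\{\tau>T\}$. Therefore
\begin{equation}\label{eq:split}
X^\beta\Gamma^\gamma\le(1-\varepsilon)^\beta Y^\beta+\varepsilon^\beta U^\beta\big(\one_{\{\tau\le T\}}+\Gamma^\gamma-1\big).
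\end{equation}

Write $q_\psi=(b,y)$ and $q_*=(b_*,y_*)$. Then $\E^{q_*}[(D^{q_\psi}/D^{q_*})^2]=e^{T\chi(\psi)}$, where
\[
\chi(\psi)=|b-b_*|^2+\int_E\frac{(y-y_*)^2}{y_*}\,d\nu.
\]
If $V(\psi_k)\to\Lambda$, every limit point of $(\varphi_{\psi_k},\psi_k)$ is a minmax pair. By uniqueness and dominated convergence, $\chi(\psi_k)\to0$. So for every $u>0$ there is $\omega(u)>0$ such that $V(\psi)\le\Lambda+\omega(u)$ implies $\chi(\psi)\le u$.

For a random variable $\Xi\ge0$, two applications of the Cauchy--Schwarz inequality give
\[
\E^{q_\psi}[R^{\alpha d}\Xi]\lesssim\|\Xi\|_{L^2(\PP^{q_\psi})}\le e^{T\chi(\psi)/4}\|\Xi\|_{L^4(\PP^{q_*})}.
\]
Splitting the integral in \eqref{eq:mixture} according to whether $V(\psi)\le\Lambda+\omega(u)$, we find
\begin{equation}\label{eq:conc}
\E[U^\beta\bar U^\gamma\Xi]\lesssim\mathcal L\Big(e^{uT/4}\|\Xi\|_{L^4(\PP^{q_*})}+e^{\beta\omega(u)T}\sup_\psi\|\Xi\|_{L^4(\PP^{q_\psi})}\Big).
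\end{equation}

For $\Xi=\one_{\{\tau\le T\}}$ and $u=\delta/2$, the bracket is at most $e^{-\delta T/8}+e^{\beta\omega(\delta/2)T}$ by \eqref{eq:tau}. Next, fix an integer $k\ge\gamma$ and take $\Xi=\Gamma^\gamma-1\le2^k(\Delta+\Delta^k)$ and $u=c_1/2$. By \eqref{eq:Delta}, the bracket is then
\[
\lesssim e^{2k\delta T}\big(e^{-c_1T/8}+e^{\beta\omega(c_1/2)T}\big).
\]
If $\delta$ is small enough, both bounds are $\lesssim e^{-c_2T}$, for some $c_2>0$ which depends on $\delta$ but not on $c$. If moreover $(|\beta|+2)c<c_2$, then \eqref{eq:Gamma} and \eqref{eq:split} give, for large $T$,
\[
\E[X^\beta\bar X^\gamma]\le\varepsilon^\gamma\mathcal L\Big((1-\varepsilon)^\beta\exp(|\beta|e^{-T})+e^{-2cT}\Big).
\]
This implies \eqref{eq:goal}.

\smallskip

\emph{Step 4: proof of \eqref{eq:goal} for $\alpha<1$.} Now $-1<\gamma<0$, so $\Gamma^\gamma\ge1-\Delta$. With $\Xi:=\min(1,\one_{\{\tau\le T\}}+\Delta)$, we get
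\[
X^\beta\Gamma^\gamma\ge(1-\varepsilon)^\beta Y^\beta(1-\Xi).
\]
We use \eqref{eq:cover} and \eqref{eq:tilt}, and then H\"older's inequality with $\E^{q_*}[Y/X^{\varphi_*}]\le1$:
\begin{align*}
\E[Y^\beta\bar U^\gamma\Xi]&\le Ce^{\beta T\Lambda}\,\E^{q_*}\big[R^d(Y/X^{\varphi_*})^\beta\Xi\big]\\
&\le Ce^{\beta T\Lambda}\big(\E^{q_*}[(R^d\Xi)^{1/\alpha}]\big)^\alpha\lesssim\mathcal L\,(\E^{q_*}\Xi)^{\alpha/2}.
\end{align*}
If $3\delta\le c_1$, then $\E^{q_*}\Xi\lesssim e^{-\delta T}$ by \eqref{eq:tau} and \eqref{eq:Delta}. If moreover $4c<\alpha\delta$, then for large $T$,
\[
\E[X^\beta\bar X^\gamma]\ge\varepsilon^\gamma(1-\varepsilon)^\beta\mathcal L\Big(\exp(-\beta e^{-T})-e^{-2cT}\Big),
\]
which again implies \eqref{eq:goal}.

To finish, choose first $\delta$ and then $c$ small enough for all investors.
\end{proof}

\begin{remark}\label{rem:BS}
The effect is present even without jumps, in a market as in \cite{LZ19}. Let the stocks be independent and identically distributed, with excess return $\mu>0$ and volatility $\sigma>0$. Let all investors share parameters with $0<\gamma<n$. Up to a constant,
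\[
M(\varphi,\psi)=\mu\varphi-\frac\alpha2\sigma^2\varphi^2-\frac\theta n\sum_{j\ne i}\Big(\mu\psi^j-\frac{\sigma^2}2\Big(1-\frac\gamma n\Big)(\psi^j)^2\Big).
\]
For large enough position intervals, $\varphi_*^j=\mu/(\alpha\sigma^2)$ and $\psi_*^{ij}=\mu/((1-\gamma/n)\sigma^2)$. So Assumption~\ref{ass:sep} holds, although the constant Nash equilibrium is unique.
\end{remark}

\section{The Mean Field Game}\label{sec:mf}

In the mean field game, the peers' private noise is averaged out of the benchmark. Subsection~\ref{sec:mfmodel} sets up the model, and Subsection~\ref{sec:mfresults} supplies the estimates which this averaging requires.

\subsection{The Representative Investor}\label{sec:mfmodel}

As in \cite[Section~3]{BS25}, let $B=(W^0,W)$, $E=E^\cc\times E^\ii$ and $\nu=\lambda\,\nu^\cc\otimes\nu^\ii$, with $\lambda>0$ and probabilities $\nu^\cc$, $\nu^\ii$. Denote the atoms of $N$ by $(t_k,e_k^\cc,e_k^\ii)$. The \emph{common noise} $(W^0,(t_k,e_k^\cc)_k)$ generates the filtration $(\F_t^0)$. It is independent of the \emph{private noise} $(W,(e_k^\ii)_k)$.

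There are finitely many types $\ty$, with population shares $p^\ty>0$. Each type has a market, signals, strategies and preferences as in Subsection~\ref{sec:model}, and Assumption~\ref{ass:standing} is in force. A profile assigns a strategy $X^\ty$ to each type and produces the benchmark
\[
\log\bar X_T=\sum_\ty p^\ty\,\E[\log X_T^\ty\mid\F_T^0].
\]
Equilibria are defined as before, with deviations leaving $\bar X$ unchanged.

Let $\Psi:=\prod_\ty\Phi^\ty$. For a function $h$ on $E$, write $h^\cc(e):=\int h(e^\cc,\cdot)\,d\nu^\ii$. The benchmark of a signal-driven profile $\psi\in\Psi$ has the coefficients
\[
\bar a=\sum_\ty p^\ty a^\ty(\psi^\ty),\qquad\bar v=\sum_\ty p^\ty\psi^\ty(0)\,(\sigma^{0\ty},0),\qquad\bar\ell=\sum_\ty p^\ty\,\ell^\ty(\psi^\ty,\cdot)^\cc.
\]
For predictable $\psi$, we define $\bar X^\psi$ by \eqref{eq:wealth} with these coefficients. This also defines $M$, $V$, $\Lambda$, $\bar g$ and belief-free strategies for each type. For a scenario $q=((b^0,b^1),y)$, let $q^\cc:=((b^0,0),y^\cc)$ be its common part. Then
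\begin{equation}\label{eq:Gbar}
\bar g(\psi;q)=\sum_\ty p^\ty g^\ty(\psi^\ty;q^\cc),\qquad\bar G(q)=\sum_\ty p^\ty G^\ty(q^\cc).
\end{equation}
A scenario can thus make an investor's own signals unreliable, while those of the population keep their law given the common mark. Finally, we replace $f$ by $f+f^\cc$ in the definition of $R_T$. This ensures $c_0\le e^{\bar\ell}\le Cf$ and $\E[R_T\mid\F_T^0]\le2R_T$.

\subsection{Universal Portfolios in the Mean Field}\label{sec:mfresults}

\begin{lemma}\label{lem:mf}
\begin{enumerate}
\item[(i)] For every profile, there is a predictable $\Psi$-valued process $\psi$ with $\bar X_T\le\bar X_T^\psi$.
\item[(ii)] The benchmark of the universal portfolios satisfies $\bar U_T\le\max_{\psi\in\Psi}\bar X_T^\psi\le CR_T^d\bar U_T$.
\item[(iii)] $\E^q\big[\E[\xi\mid\F_T^0]\big]=\E^{q^\cc}\xi$ for all $\F_T$-measurable $\xi\ge0$.
\end{enumerate}
\end{lemma}

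\begin{proof}
Conditioning an $\F_T$-measurable variable on $\F_T^0$ amounts to integrating out the private noise.

(i) Let $\phi^\ty$ be the strategy of type $\ty$, and obtain $\psi^\ty$ from it by integrating out the private noise. This process is $\Phi^\ty$-valued, and it is predictable by a monotone class argument. Now condition \eqref{eq:wealth} on $\F_T^0$. The $dW$-integral vanishes, and the $dW^0$-integral becomes $\int\sigma^{0\ty}\psi_t^\ty(0)\,dW_t^0$. By predictability, $\phi^\ty_{t_k}$ does not depend on $e_k^\ii$. So $\ell^\ty$ may be replaced by $(\ell^\ty)^\cc$ in the jump term. Both $a^\ty$ and $(\ell^\ty)^\cc$ are concave in the position, and Jensen's inequality gives the claim.

(ii) For the second inequality, take logarithms and conditional expectations in $X_T^\varphi\le CR_T^dU_T^\ty$, and use $\E[\log R_T\mid\F_T^0]\le\log(2R_T)$.

For the first, fix a type, drop its index, and freeze the common noise. Let $\psi$ maximize $L(\varphi):=\E[\log X_T^\varphi\mid\F_T^0]$ over $\Phi$. For $\varphi\in\Phi$ and $h:=\varphi-\psi$, independence of $W$ and the $e_k^\ii$ gives
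\begin{align*}
\log\E\big[X_T^\varphi/X_T^\psi\mid\F_T^0\big]={}&h(0)\big((\kappa-r-\psi(0)|s|^2)T+\sigma^0W_T^0\big)-\tfrac12h(0)^2(\sigma^0)^2T\\
&+\sum_{t_k\le T}\log\Big(1+\int_{E^\ii}\frac{h(\zeta)\eta}{1+\psi(\zeta)\eta}(e_k^\cc,e^\ii)\,\nu^\ii(de^\ii)\Big).
\end{align*}
Since $\log(1+x)\le x$, this is at most $\nabla L(\psi)\cdot h\le0$. Integration over $\varphi$ gives $\E[U_T/X_T^\psi\mid\F_T^0]\le1$. Hence $\E[\log U_T\mid\F_T^0]\le\max L$ by Jensen's inequality. It remains to sum over the types with weights $p^\ty$.

(iii) Integrating out the private noise gives $\E[D_T^q\mid\F_T^0]=D_T^{q^\cc}$.
\end{proof}

\begin{theorem}\label{thm:mf}
Proposition~\ref{prop:dual} and Theorems~\ref{thm:main} and~\ref{thm:selection} hold for every type in the mean field game, with $\bar G$ given by \eqref{eq:Gbar} and with all types counted as peers. Theorem~\ref{thm:exp} holds as well, provided that Assumption~\ref{ass:sep} is imposed for all pairs of types $i,j$, including $i=j$. In that case, signal-driven equilibria give every type strictly more than its minmax rate.
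\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:mart}, Proposition~\ref{prop:dual}, estimate \eqref{eq:cover2} and Theorem~\ref{thm:main}(d) involve the peers only through $(\bar a,\bar v,\bar\ell)$. They use that $\bar a$ and $\bar\ell$ are concave, that $\bar v$ is linear, and the pointwise bounds on the coefficients and their increments. All of these survive averaging over $\nu^\ii$.

In Theorem~\ref{thm:main}(a), and in (c) for $\alpha<1$, first replace the benchmark by the larger one from Lemma~\ref{lem:mf}(i). In (b), and in \eqref{eq:mixture}, use Lemma~\ref{lem:mf}(ii) in place of the second half of \eqref{eq:cover}.

The proof of \eqref{eq:growth} is unchanged. Applied to $q_*^\cc$, together with Lemma~\ref{lem:mf}(iii), it gives $\E^{q_*}\log\bar X_T\ge T\bar G(q_*)-o(T)$. This is all that Theorem~\ref{thm:selection} requires of the peers.

For Theorem~\ref{thm:exp}, Jensen's inequality gives \eqref{eq:Gamma} with
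\[
\Delta:=\sum_jp^j\,\E\big[\tilde Y_T^j/(\varepsilon U_T^j)\mid\F_T^0\big].
\]
By Jensen's inequality and Lemma~\ref{lem:mf}(iii), $\E^q[\Delta^l]\le\sum_jp^j\,\E^{q^\cc}[(\tilde Y_T^j/(\varepsilon U_T^j))^l]$. By \eqref{eq:kelly} and \eqref{eq:Gbar}, $\psi_*^{ij}$ maximizes $g^j(\cdot;q_*^\cc)$. So the bound on $\xi^j$ in Step~2 holds under $q_*^\cc$. The moments of $R_T$ grow polynomially under $q_\psi^\cc$, uniformly in $\psi$, because the jump intensities are bounded by $C(f^{|\beta|})^\cc\nu$. Thus \eqref{eq:Delta} holds, and Steps~3 and~4 are unchanged. Finally, if a signal-driven equilibrium $\pi$ gave type $i$ the rate $\Lambda^i$, we would have $\varphi_*^i=\pi^i=\psi_*^{ii}$, which is excluded.
\end{proof}

\section{Case Studies and Financial-Economic Discussion}\label{sec:cases}

We stay with the mean field game. The first subsection concerns general markets, and the second an explicitly solvable one.

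\subsection{The Cost of Better-Informed Peers}

In the universal equilibrium, an investor's strategy does not depend on her peers at all. Her long-run rate depends on their markets and information, but not on their preferences. We now fix a type $\mathtt A$ and vary a different type $\mathtt B$. To compare signals, we assume that $\mathtt B$ has one position interval, which is the same for all signal values and all signal maps considered.

A signal $\zeta'$ is a \emph{garbling} of $\zeta$ if it is drawn from a Markov kernel $\Pi(\zeta,\cdot)$ using additional private noise, where $\Pi(0,0)=1$. This is Blackwell's order, with the natural restriction that the absence of a signal cannot be turned into a signal. The simplest example keeps each signal with probability $p_s$ and replaces it by $0$ otherwise. We call $p_s$ the \emph{signal frequency}.

\begin{theorem}\label{thm:statics}
\begin{enumerate}
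\item[(a)] Garbling the signal of type $\mathtt B$ does not decrease $\Lambda^{\mathtt A}$.
\item[(b)] If $\alpha^{\mathtt A}>1$, then $\Lambda^{\mathtt A}$ is concave and nonincreasing in the signal frequency of type $\mathtt B$.
\item[(c)] As a function of the population shares, $\Lambda^{\mathtt A}$ is concave if $\alpha^{\mathtt A}>1$ and convex if $\alpha^{\mathtt A}<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on one mark space that carries all the private noise needed. This does not affect $M$.

(a) Given positions $\varphi'$ for the garbled signal, let $\varphi(z):=\sum_{z'}\Pi(z,z')\varphi'(z')$. Then $\varphi(0)=\varphi'(0)$. Under $q^\cc$, the additional noise keeps its law and remains independent. By concavity of the logarithm, the growth rate of $\varphi$ is at least that of $\varphi'$. So garbling does not increase $G^{\mathtt B}(q^\cc)$, and hence does not decrease $F(q)$, for any $q$. Proposition~\ref{prop:dual} gives the claim.

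(b) The rate $g^{\mathtt B}(\varphi;q^\cc)$ is affine in $p_s$. So $G^{\mathtt B}(q^\cc)$ is convex and $F(q)$ is concave in $p_s$, and so is $\min_qF(q)$. Monotonicity follows from (a).

(c) By \eqref{eq:Gbar}, $F(q)$ is affine in the shares. Now take the minimum or maximum over $q$.
\end{proof}

For $\alpha^{\mathtt A}>1$, part (b) says that an increase in the peers' signal frequency costs at least as much as an equal decrease gains. If the population consists of $\mathtt A$ and a better-informed copy $\mathtt B$ of $\mathtt A$, the proofs of (a) and (c) show that the loss of $\mathtt A$ is nondecreasing and convex in the share of $\mathtt B$. Similar effects were observed numerically in \cite[Section~4]{BS25} for signal-driven equilibria.

\medskip

\textbf{When do the two equilibria differ in welfare?} In a homogeneous population, the difference comes from private noise.

\begin{proposition}\label{prop:gap}
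Suppose there is one type, with $\alpha>1$ and $\theta>0$. Let $\pi$ be a signal-driven equilibrium.
\begin{enumerate}
\item[(a)] If $\sigma=0$ and both $\eta$ and $\zeta$ depend on $e^\cc$ only, then $V(\pi)=\Lambda$.
\item[(b)] If $\pi$ lies in the interior of $\Phi$ and $X^\pi$ is not adapted to the common noise, then $V(\pi)>\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\bar g=g$. By \eqref{eq:gibbs}, every $q$ satisfies
\[
F(q)\ge(1-\theta)g(\pi;q)+\frac{H(q)}{\alpha-1}\ge M(\pi,\pi)=V(\pi).
\]
So $\Lambda\ge V(\pi)$, and the reverse inequality is clear.

(b) Suppose $V(\pi)=\Lambda$, so that $(\pi,\pi)$ is a minmax pair. Let $q:=q(\pi,\pi)$. By \eqref{eq:kelly}, both $\nabla g(\pi;q)$ and $\nabla g(\pi;q^\cc)$ vanish. With $x:=1+\pi(\zeta)\eta$, the scalar product of their difference with $\pi$ is
\[
0=\beta\sigma^2\pi(0)^2+\lambda\int_{E^\cc}e^{\gamma\bar\ell}\,\operatorname{Cov}_{\nu^\ii}\big(x^\beta,\,1-1/x\big)\,d\nu^\cc.
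\]
As $\beta<0$, the two functions of $x$ are strictly monotone in opposite directions, and both terms are nonpositive. Hence $\sigma\pi(0)=0$ and $x$ does not depend on $e^\ii$. Then $X^\pi$ is adapted to the common noise, a contradiction.
\end{proof}

\subsection{A Single Stock with Up and Down Jumps}

Let all types trade one stock, with $r=\kappa=\sigma=0$ and $\sigma^0>0$. The common mark $e^\cc$ is uniform on $\{-1,1\}$, and $\eta=\eta_0e^\cc$ with $\eta_0\in(0,1)$. At a jump, type $\ty$ receives a signal in $\{-1,1\}$ with probability $p_s^\ty\in(0,1)$. This signal equals $e^\cc$ with probability $(1+\rho^\ty)/2$, where $\rho^\ty\in(0,1)$ is its quality. Put
\[
w_*^\ty:=\tanh\Big(\frac{\operatorname{artanh}\rho^\ty}{\alpha^\ty}\Big).
\]
All position intervals equal $[-u/\eta_0,u/\eta_0]$, where $u<1$ exceeds every $\rho^\ty$ and every $w_*^\ty$.

A vector of \emph{stakes} $w=(w^\ty)$ defines the signal-driven profile $\psi^\ty(z)=zw^\ty/\eta_0$. Let
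\[
I(w):=\sum_\ty p^\ty p_s^\ty\Big(\frac{1+\rho^\ty}2\log(1+w^\ty)+\frac{1-\rho^\ty}2\log(1-w^\ty)\Big).
\]
For a given type, whose index we drop, let
\[
K:=\frac1\beta\log\bigg(1-p_s+p_s\Big(\frac{(1+\rho)^{1/\alpha}+(1-\rho)^{1/\alpha}}2\Big)^\alpha\bigg).
\]

\begin{proposition}\label{prop:binary}
\begin{enumerate}
\item[(a)] The stakes $w_*$ form a signal-driven equilibrium. In it, the given type has the rate $\frac\lambda\beta\big(e^{\beta(K-\theta I(w_*))}-1\big)$.
\item[(b)] If $\theta(\alpha-1)\le1$, her minmax rate is
\[
\Lambda=\frac\lambda\beta\big(e^{\beta(K-\theta\bar I)}-1\big),\qquad\text{where }\bar I:=I\big((\rho^\ty)_\ty\big).
\]
\item[(c)] If $0<\theta^\ty(\alpha^\ty-1)\le1$ for all types, then Assumption~\ref{ass:sep} holds in the form required by Theorem~\ref{thm:mf}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For any stakes $w$, we have $\bar a=0$, $\bar v=0$ and $\bar\ell\equiv I(w)$. The function $M$ is strictly concave in $\varphi$. Its first-order conditions give $\varphi(0)=0$ and the stake $w_*^\ty$ of the given type, whatever $w$ is. Substitution yields $V=\frac\lambda\beta(e^{\beta(K-\theta I(w))}-1)$.

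(b) Let $\varphi_*$ be this best response, and let $\psi_*$ have the stakes $\rho^\ty$. By symmetry, $q(\varphi_*,\psi_*)^\cc$ has zero drift and multiplies $\nu$ by a constant. So $\psi_*$ is an interior maximizer of $\bar g(\cdot;q(\varphi_*,\psi_*))$, and $\nabla_\psi M(\varphi_*,\psi_*)=0$ by \eqref{eq:grad}.

It suffices to show that $M(\varphi_*,\cdot)$ is convex, since then $V\ge M(\varphi_*,\cdot)\ge V(\psi_*)$. For $\gamma<0$ this was seen in Proposition~\ref{prop:dual}, and for $\gamma=0$ it is trivial. Let $0<\gamma\le1$. The diffusion part of $M(\varphi_*,\psi)$ is
\[
\frac\theta2(\sigma^0)^2\Big(\sum_\ty p^\ty\psi^\ty(0)^2-\gamma\Big(\sum_\ty p^\ty\psi^\ty(0)\Big)^2\Big),
\]
which is convex. Up to a constant, the jump part is a combination of $m_+^\gamma$ and $m_-^\gamma$ with negative coefficients, where $m_\pm$ is the value of $e^{\bar\ell}$ at $e^\cc=\pm1$. As weighted geometric means of affine functions of $\psi$, the $m_\pm$ are concave. So the jump part is convex too.

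(c) Let $\psi$ be any minimizer of $V$. It also minimizes $M(\varphi_*,\cdot)$, which is therefore constant on the segment from $\psi_*$ to $\psi$. On this segment the $m_\pm^\gamma$ must be affine. The concave functions $m_\pm$ are then also convex there, and hence affine. By the equality case in the concavity of geometric means, there are constants $k_\pm$ with
\[
1\pm\eta_0\psi^\ty(z)=k_\pm(1\pm\rho^\ty z)\qquad\text{for all }\ty\text{ and }z\in\{-1,0,1\}.
\]
Adding the two equations gives $k_+=k_-=1$, so $\psi=\psi_*$. The minmax pair is thus unique. Separation holds because $w_*^\ty\ne\rho^\ty$.
\end{proof}

\textbf{How does my information compare with theirs?} The number $\bar I$ is the population average of the Shannon mutual information between signal and jump. The number $K$ is Sibson's mutual information of order $1/\alpha$ for the investor's own signal. Both are known from betting by a single gambler; see \cite{Kel56} and \cite{BLP20}. In the range of Proposition~\ref{prop:binary}(b), her universal equilibrium rate is positive exactly when $K>\theta\bar I$. For weak signals, $K\approx p_s\rho^2/(2\alpha)$ and $\bar I\approx\frac12\sum_\ty p^\ty p_s^\ty(\rho^\ty)^2$. To break even she therefore needs about $\alpha\theta$ times the average information of her peers. To leading order, quality enters this comparison quadratically and frequency linearly.

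\medskip

\textbf{How large is the gap?} Take one type with the reference values $\alpha=2$, $\theta=1$, $p_s=\rho=\frac12$ and $\lambda=10$ of \cite{BS25}, now in the binary market. Then $e^{-K}\approx0.9665$, $I(w_*)\approx0.0500$ and $\bar I\approx0.0654$. The signal-driven equilibrium has a rate of about $-0.16$, while $\Lambda\approx-0.32$. By Proposition~\ref{prop:binary}(c) and Theorem~\ref{thm:mf}, rates arbitrarily close to the second number are attained by equilibria whose error is exponentially small in $T$.

\medskip

\textbf{Can better-informed peers help?} They can in the signal-driven equilibrium. The contribution of type $\mathtt B$ to $I(w_*)$ is
\[
p^{\mathtt B}p_s^{\mathtt B}\,\frac{2\alpha^{\mathtt B}-1}{2(\alpha^{\mathtt B})^2}\,(\rho^{\mathtt B})^2+O\big((\rho^{\mathtt B})^4\big).
\]
If $\alpha^{\mathtt B}<\frac12$, improving a weak signal makes this type bet so heavily that the benchmark falls. Every other type with $\theta>0$ then gains. By Theorem~\ref{thm:statics}(a), no such gain is left in the long run once all investors keep a fixed positive fraction of their initial capital in their universal portfolios.

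\end{document}
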